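# A dimension threshold for the primal iterates of non-Euclidean PAPC on linear-quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Non-Euclidean Proximal Alternating Predictor Corrector (NEPAPC) method of Cohen, Sabach and Teboulle uses a non-Euclidean distance only in its dual step. Its convergence theorem requires boundary continuity conditions on that distance. We ask whether the primal iterates, which come from ordinary gradient steps, need these conditions. We answer this for linear or convex quadratic data and a strongly convex Legendre kernel whose domain is the closed dual feasible set. If a saddle-point exists and the usual strict step-size rules hold, the primal iterates converge to a solution whenever the coupling acts on at most two flat directions of the smooth term. With three such directions, every choice of constant step sizes admits a kernel for which they fail to converge, even on the problem of minimizing $\sqrt{1+\|u\|^2}$ over $\mathbb R^3$. A second example uses a kernel that is continuous on a compact domain.

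**2020 Mathematics Subject Classification:** 90C25, 65K05.
**Keywords:** saddle-point problem, primal-dual method, Bregman distance, convergence of iterates, counterexample.

## 1 Introduction

This paper concerns the saddle-point problem

$$\text{(M)}\qquad \min_{u\in\mathbb U}\max_{v\in\mathbb V}\ \{K(u,v):=f(u)+\langle u,\mathcal Av\rangle-g(v)\},$$

where $\mathbb U,\mathbb V$ are Euclidean spaces, $f$ is smooth and convex, $g$ is convex and $\mathcal A$ is linear. The PAPC method [7] takes two gradient steps in $u$ and one proximal step in $v$. Cohen, Sabach and Teboulle [4] obtained NEPAPC by allowing a proximal distance, such as a Bregman distance $D_h$, in the dual step. They proved an $O(1/N)$ rate for the averages. For convergence of the iterates they added their Assumption B, which asks that

(i) $D_h(v,x^n)-D_h(v,z^n)\to0$ whenever $x^n$ and $z^n$ have a common limit;

(ii) $D_h(v,x^n)\to0$ whenever $x^n\to v$.

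Both conditions are restrictive when $h$ is a Legendre kernel on the dual feasible set $S$. The first fails as soon as $S$ has a boundary point, because $D_h(v,\cdot)$ blows up there for interior $v$. For a continuous kernel on a compact set, Pauwels [12] showed that the second forces $S$ to be a polytope.

The conditions involve only the dual variable, whereas one usually wants $u$, whose update is Euclidean. This suggests a question: *do the primal iterates converge without Assumption B?* For linear-quadratic data, and kernels as specified in Section 2, the answer depends on

$$d_0:=\dim\mathcal A^T(\ker\nabla^2f).$$

We prove two results.

1. If $d_0\le2$ and the step sizes satisfy the strict inequalities of [4], the primal iterates converge to a solution (Theorem 3.1). No growth, uniqueness, polyhedrality or boundary continuity assumption is needed.
2. For every $d_0\ge3$ and all constant step sizes, there are a bilinear problem, a kernel and a starting point for which the primal iterates do not converge (Theorem 4.1). The dual iterates may nevertheless converge to the unique dual solution.

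Earlier positive results on Bregman primal-dual methods concern averages, as in Chambolle and Pock [3] and Laude [10], or add conditions on the kernels, as in [4] and Jiang and Vandenberghe [9]. Orabona [11] recently proved convergence of optimistic multiplicative weights for smooth problems on simplices, where (ii) holds. The closest negative result we know is the nonconvergent mirror descent sequence of Bolte and Pauwels [2], whose cluster points are all minimizers. In our example the Euclidean variable oscillates, and its objective values do not converge to the minimum.

The proofs treat $u^k$ as the velocity of a particle in a slowly widening well. From mechanics [1] we borrow the virial identity, the adiabatic invariance of phase-plane area, and resonant exchange of energy. Building a kernel by interpolation along a trajectory follows the approach of [2, 6].

Section 2 fixes the setting, Sections 3 and 4 prove the two results, and Section 5 gives an application.

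**Notations.** We follow [13]. The indicator and support functions of a set $S$ are $\delta_S$ and $s_S$. In the plane, $|S|$ is area and $X\wedge Z=\det(X,Z)$. The positive constants $c,C$ may change from line to line.

## 2 The Linear-Quadratic Model and Preliminaries

The following assumption is in force throughout.

**Assumption A.** The function $f$ is convex quadratic with Hessian $Q$. We have $g=g_0+\delta_S$, where $g_0$ is convex quadratic with Hessian $Q'$, and $S$ is closed and convex with nonempty interior. Either Hessian may vanish. Problem (M) has a saddle-point.

**Definition 2.1 (Admissible kernel).** A lower semicontinuous function $h$ is *admissible* if it is of Legendre type, $1$-strongly convex, and $\operatorname{dom}h=S$. We write $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$.

Such kernels meet the standing assumption of [4]. The dual iterates stay in $\operatorname{int}S$, so the method takes the following form.

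**Algorithm 1 (NEPAPC)**

**Initialization.** Choose $\sigma,\tau>0$, $u^0\in\mathbb U$ and $v^0\in\operatorname{int}S$.

**General step.** For $k\ge1$, set
$$\begin{aligned}
p^k&=u^{k-1}-\tau(\nabla f(u^{k-1})+\mathcal Av^{k-1}),\\
\nabla h(v^k)&=\nabla h(v^{k-1})+\sigma(\mathcal A^Tp^k-\nabla g_0(v^k)),\\
u^k&=u^{k-1}-\tau(\nabla f(u^{k-1})+\mathcal Av^k).
\end{aligned}$$

The step-size rule of [4, Theorem 4.2] is
$$\tau\|Q\|<1,\qquad\sigma\tau\|\mathcal A\|^2<1.\tag{2.1}$$
For $w=(u,v)$ and $w^k=(u^k,v^k)$, put $\Lambda(w^k,w)=K(u^k,v)-K(u,v^k)$ and
$$\Gamma(w,w^k)=\frac1{2\tau}\|u-u^k\|^2+\frac1\sigma D_h(v,v^k)-\frac\tau2\|\mathcal A(v-v^k)\|^2.$$

**Lemma 2.1** ([4, Lemma 4.1(iii)])**.** *Under (2.1), there is $c>0$ such that, for all $w\in\mathbb U\times S$ and $k\ge1$,*
$$\Lambda(w^k,w)+c\|w^k-w^{k-1}\|^2\le\Gamma(w,w^{k-1})-\Gamma(w,w^k),\qquad\Gamma(w,w^k)\ge c\|w-w^k\|^2.$$

We also need a consequence of Wulff's isoperimetric inequality (see [8]). That inequality states that $\sum_js_{\mathcal K'}(\nu^j)\ge2\sqrt{|\mathcal K'||E|}$, where $\mathcal K'\subset\mathbb R^2$ is compact and convex, $E$ is a simple polygon, and $\nu^j$ are its outer normals scaled by the edge lengths.

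**Lemma 2.2.** *Let $z^0,\dots,z^N=z^0$ be a closed polygonal path in a compact convex set $\mathcal K\subset\mathbb R^2$. Let $\nu^j$ be $z^j-z^{j-1}$ turned counterclockwise through a right angle. If $B:=\sum_j\langle\nu^j,z^j\rangle>0$, then every nonempty compact convex $\mathcal K'$ satisfies*
$$\sum_js_{\mathcal K'}(\nu^j)\ge B\sqrt{|\mathcal K'|/|\mathcal K|}.$$

*Proof.* Subdivide the path at its self-intersections, and decompose it into simple loops and edges traversed back and forth. Both sums are additive. A clockwise loop around $E$ contributes $2|E|$ to $B$, so it satisfies the inequality by Wulff's theorem and $|E|\le|\mathcal K|$. Every other piece contributes at most zero to $B$. It contributes at least zero to the left side, because its normals sum to zero. □

## 3 Convergence with at Most Two Flat Directions

In this section $h$ is admissible and (2.1) holds. We first eliminate the dual variable.

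**Lemma 3.1.** *There are a primal solution $u^*$, a bounded sequence $y^k$ in a subspace of dimension $d_0$, and a summable sequence $\gamma_k\ge0$ with the following properties. Put $a^k=y^{k-1}-y^k$ and $Y^k=\sum_{i=1}^ky^i$. Then*
$$u^k-u^*-y^k\to0,\qquad\sum_k\|a^k\|^2<\infty,\qquad Y^k=o(k),$$
*and, for all $j\ge1$ and $k\ge0$,*
$$\tfrac12\|y^k\|^2+\langle a^j,Y^k-Y^j\rangle\le\tfrac12\|y^j\|^2+|k-j|\gamma_j+\sum_{\min(j,k)<i\le\max(j,k)}\gamma_i.\tag{3.1}$$

*Proof.* By Lemma 2.1, $w^k$ is bounded, and every cluster point of its averages is a saddle-point. Moreover, $\Gamma(w^*,w^k)$ converges for every saddle-point $w^*$. Comparing $(u_1,v^*)$ with $(u_2,v^*)$ shows that $\langle u^k,u_1-u_2\rangle$ converges for any primal solutions $u_1,u_2$. Hence the averages of $u^k$ have only one cluster point $u^*$.

Fix a saddle-point $w^*=(u^*,v^*)$. The sequence
$$\Lambda(w^k,w^*)=\tfrac12\langle Q(u^k-u^*),u^k-u^*\rangle+\tfrac12\langle Q'(v^k-v^*),v^k-v^*\rangle+\ell_k$$
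is summable, where $\ell_k=\langle\nabla g_0(v^*)-\mathcal A^Tu^*,v^k-v^*\rangle\ge0$. Also,
$$u^{k-1}-u^k=\tau Q(u^{k-1}-u^*)+\tau\mathcal A(v^k-v^*),\qquad p^k-u^k=\tau\mathcal A(v^k-v^{k-1}).$$

Let $P$ be the orthogonal projection onto $\ker Q$, and set $y^k=P(u^k-u^*)$. The sequences $u^k-u^*-y^k$, $p^k-u^*-y^k$ and $\mathcal A(v^k-v^*)$ are square summable, and $a^k=\tau P\mathcal A(v^k-v^*)$. The averages of $y^k$ tend to zero and its increments lie in $\operatorname{ran}(P\mathcal A)$. Thus $y^k$ lies in this subspace, whose dimension is $d_0$.

The dual update gives
$$\frac\tau\sigma\langle\nabla h(v^i)-\nabla h(v^{i-1}),v^j-v^*\rangle=\tau\langle p^i-u^*,\mathcal A(v^j-v^*)\rangle-\tau\ell_j-\tau\langle Q'(v^i-v^*),v^j-v^*\rangle.$$
By Young's inequality, this differs from $\langle y^i,a^j\rangle$ by at most $\gamma_i+\gamma_j$, for some summable sequence $\gamma$. The three-point identity gives
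$$\langle\nabla h(v^k)-\nabla h(v^j),v^j-v^*\rangle\le D_h(v^*,v^k)-D_h(v^*,v^j).$$
Finally, $E_k=\frac12\|y^k\|^2+\frac\tau\sigma D_h(v^*,v^k)$ differs from the bounded monotone sequence $\tau\Gamma(w^*,w^k)$ by a summable sequence. It therefore has bounded variation. Summing over the indices $i$ between $j$ and $k$, and adding $|E_i-E_{i-1}|$ to $\gamma_i$, proves (3.1). □

### 3.1 Estimates on Dyadic Time Intervals

Until Theorem 3.1, **suppose that $y^k\in\mathbb R^2$ and $y^k\not\to0$**. We will derive a contradiction. Constants may depend on the sequences in Lemma 3.1.

Let $\operatorname{Av}_n$ denote the average over $2^n<j\le2^{n+1}$. Define a seminorm and a symmetric convex set by
$$\|X\|_n=\operatorname{Av}_n|\langle a^j,X\rangle|,\qquad\mathcal H_n=\overline{\operatorname{conv}}\{\pm\min(1,2^n/k)Y^k:k\ge1\}.$$
Note that $\mathcal H_n\subseteq\mathcal H_{n+1}\subseteq2\mathcal H_n$. Write $s_n=s_{\mathcal H_n}$ and
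$$r_n=\max_{X\in\mathcal H_n}\|X\|,\qquad V_n=\max_{X,Z\in\mathcal H_n}|X\wedge Z|,\qquad\varepsilon_n=2^{-n}r_n+\sum_{2^n<i\le2^{n+2}}\gamma_i.$$
Since $Y^k=o(k)$, we have $\varepsilon_n\to0$.

**Lemma 3.2.** *The following hold for all large $n$.*

(i) *Uniformly over unit vectors $e$,*
$$\operatorname{Av}_n\langle a^j,e\rangle\langle Y^j,e\rangle=\operatorname{Av}_n\langle y^j,e\rangle^2+O(\varepsilon_n).$$

(ii) *If $m\ge n$ and $X\in\mathcal H_m$, then $\|X\|_n\le C(1+2^{m-n}\varepsilon_n)$.*

(iii) *We have $\operatorname{Av}_n\|y^j\|^2\ge c$. There are $X_n\in\mathcal H_n$ and $b_n\in\mathbb R^2$ with*
$$\langle b_n,X_n\rangle=1,\qquad|\langle b_n,\cdot\rangle|\le C\|\cdot\|_n,\qquad\|b_n\|=o(2^{-n/2}).$$

*Proof.* (i) For the components along $e$,
$$a^jY^j=y^{j-1}Y^{j-1}-y^jY^j+\tfrac12\big((y^{j-1})^2+(y^j)^2-(a^j)^2\big).$$
Average this identity, using $Y^j\in2\mathcal H_n$ and $r_n\ge r_0>0$.

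(ii) By (3.1),
$$\langle a^j,Y^k\rangle\le\langle a^j,Y^j\rangle+C+(j+k)\gamma_j.$$
The case $k=0$ shows that the right side is nonnegative. By (i), its average is at most $C(1+k2^{-n}\varepsilon_n)$, and this bounds the average of the positive part of $\langle a^j,Y^k\rangle$. The same bound holds for $|\operatorname{Av}_n\langle a^j,Y^k\rangle|$, because $\|\operatorname{Av}_na^j\|\le C2^{-n}$ and $\|Y^k\|\le r_n\max(1,k2^{-n})$. It therefore holds for $\|Y^k\|_n$, and (ii) follows from the definition of $\mathcal H_m$.

(iii) Fix $k$ with $\frac12\|y^k\|^2>\sum_{i>k}\gamma_i$. Averaging (3.1) and using (i) gives
$$\tfrac32\operatorname{Av}_n\|y^j\|^2\ge\tfrac12\|y^k\|^2-\sum_{i>k}\gamma_i-o(1).$$
Choose $X,X'\in\mathcal H_n$ with $\mathcal H_n\subseteq[-X,X]+[-X',X']$. A pair attaining $V_n$ will do, or an endpoint and zero if $\mathcal H_n$ is a segment. Then
$$c\le\operatorname{Av}_n\langle a^j,Y^j\rangle\le2\|X\|_n+2\|X'\|_n.$$
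Let $X_n$ be the vector with the larger seminorm, and let $b_n$ be a rescaled norming functional at $X_n$. The last assertion follows from Cauchy–Schwarz and $\sum\|a^j\|^2<\infty$. □

In the plane, $(X'\wedge Z)X=(X\wedge Z)X'+(X'\wedge X)Z$. Thus $\langle b,X\rangle=1$ implies
$$|X'\wedge Z|\le|\langle b,X'\rangle|\,|X\wedge Z|+|\langle b,Z\rangle|\,|X\wedge X'|.\tag{3.2}$$
In particular, if $2^J\varepsilon_n\le1$ and $X'\in\mathcal H_{n+J}$, then for every $Z$,
$$|X'\wedge Z|\le C|X_n\wedge Z|+2^JV_n|\langle b_n,Z\rangle|,\tag{3.3}$$
with $C$ independent of $J$.

**Lemma 3.3.** *The sequence $\varepsilon_n$ is summable, and $2^{-n}V_n$ is unbounded.*

*Proof.* Taking $Z\in\mathcal H_{n+J}$ in (3.3) gives $V_{n+J}\le C2^JV_n$ for every fixed $J$ and all large $n$. Hence $V_n\le2^{n+o(n)}$.

Taking unit vectors $Z$ gives $r_{n+J}\le Cr_n+2^JV_n\|b_n\|$. For a sufficiently large fixed $J$, the numbers $\hat r_n=2^{-n/2}r_n$ therefore satisfy
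$$\hat r_{n+J}\le\tfrac12\hat r_n+o(1)\,2^{-n}V_n.$$
It follows that $r_n\le2^{n/2+o(n)}$, so $\varepsilon_n$ is summable. If $2^{-n}V_n$ were bounded, then $\hat r_n$ would be bounded. This is impossible because $r_n\|b_n\|\ge1$. □

### 3.2 An Area Estimate

It remains to show that $2^{-n}V_n$ is bounded. Iterating (3.3) is insufficient, since each use loses a constant factor. The next lemma loses one constant over arbitrarily many intervals.

**Lemma 3.4.** *There are $c_0,C>0$ with the following property. Let $(e,e')$ be an orthonormal basis, and put $\delta_l=\varepsilon_l+\|e'\|_l\,s_l(e')$. If $n$ is large, $m\ge n$ and $\sum_{l=n}^m\delta_l\le c_0$, then $s_m(e)\le Cs_n(e)$.*

*Proof.* Put
$$z^k=(\langle Y^k,e\rangle,\langle y^k,e\rangle),\qquad\mathcal K_l=\operatorname{conv}\{z^k:2^l\le k\le2^{l+1}\}.$$
The turned edges are $\nu^j=(\langle a^j,e\rangle,\langle y^j,e\rangle)$.

Fix $l\in[n,m]$. Close the path in $\mathcal K_l$ with one extra edge, which contributes $O(r_l)$ to each sum below. Lemma 3.2(i) gives $\operatorname{Av}_l\langle y^j,e'\rangle^2\le C\delta_l$. For small $c_0$, the number $B$ of Lemma 2.2 therefore satisfies
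$$B=2^l\big(2\operatorname{Av}_l\langle y^j,e\rangle^2+O(\varepsilon_l)\big)\ge c2^l.$$

For $2^l<j\le2^{l+1}\le k\le2^{l+2}$, inequality (3.1) and convexity of the square give
$$\langle\nu^j,z^k-z^j\rangle\le\tfrac12\langle y^j,e'\rangle^2+6s_l(e')|\langle a^j,e'\rangle|+2^{l+2}\gamma_j+\varepsilon_l.$$
The right side is independent of $k$ and has average $O(\delta_l)$. Thus $\sum_js_{\mathcal K_{l+1}}(\nu^j)\le(1+C\delta_l)B$, and Lemma 2.2 yields
$$|\mathcal K_{l+1}|\le(1+C\delta_l)|\mathcal K_l|.\tag{3.4}$$

Clearly $|\mathcal K_l|\le Cs_l(e)$. For the reverse estimate, every $X\in\mathcal H_l$ satisfies $|\langle X,e\rangle|\,\|e\|_l\le\|X\|_l+\delta_l\le C$. Hence the rectangle $\mathcal K'=[-s_l(e),s_l(e)]\times[-1,1]$ satisfies $\sum_js_{\mathcal K'}(\nu^j)\le C2^l$, and Lemma 2.2 gives $|\mathcal K_l|\ge cs_l(e)$. Multiplying the inequalities (3.4) completes the proof. □

We deduce that while $\mathcal H_n$ expands at nearly full speed in one direction, it barely expands in another.

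**Lemma 3.5.** *There is $C_1$ such that the following holds for every $R>1$ and all sufficiently large $n$, depending on $R$. If $m\ge n$ and*
$$\mathcal H_m\not\subseteq R^{-1}2^{m-n}\mathcal H_n,\tag{3.5}$$
*then there are $X\in\mathcal H_n$ and $b$ with $\langle b,X\rangle=1$ and $s_m(b)\le C_1$.*

*Proof.* All constants below are independent of $R$. Choose $J$ so that $R2^{-J}$ is sufficiently small, and then $n$ so that $\sum_{l\ge n}\varepsilon_l\le4^{-J}$. If $m\le n+J$, take $X_n$ and $b_n$.

Otherwise, choose $Z\in\mathcal H_m$ outside the right side of (3.5), and put $Z_l=2^{l-m}Z$ for $n\le l\le m$. Then
$$RZ_n\notin\mathcal H_n,\qquad\|Z_l\|_l\le C(2^{l-m}+\varepsilon_l).\tag{3.6}$$
Let $X$ maximize $|X\wedge Z|$ over $\mathcal H_n$. Each point of $\mathcal H_n$ has the form $\lambda X+\lambda'Z_n$ with $|\lambda|\le1$. Since $\lambda'Z_n\in2\mathcal H_n$, we have $|\lambda'|\le2R$.

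As $\mathcal H_l\subseteq2^{l-n}\mathcal H_n$, each point of $\mathcal H_l$ has the form $\lambda X+\lambda'Z_l$ with $|\lambda'|\le2R$. Let $\rho_l$ be the largest $|\lambda|$ that occurs. Then $\rho_n=1$ and $\rho_l\le\rho_{l+1}\le2\rho_l$.

We claim that $\rho_{m-J}\le C$. Put $\theta_l=\|Z_l\|/\|X\|$, which doubles at each step. It suffices to show that $\rho_l$ grows by a bounded factor on each of three consecutive, possibly empty, ranges in $[n,m-J]$.

*Range 1: $\theta_l\le2^{-J}$.* Take $e=X/\|X\|$. Then
$$s_l(e')\le2R|\langle Z_l,e'\rangle|,\qquad|\langle Z_l,e'\rangle|\,\|e'\|_l\le\|Z_l\|_l+\theta_l\|X\|_l.$$
Thus $\delta_l\le CR(2^{l-m}+\varepsilon_l+\theta_l)$, and $\sum\delta_l\le CR2^{-J}$. Lemma 3.4 applies. Moreover, $s_l(e)/\|X\|$ differs from $\rho_l$ by at most $2R2^{-J}$.

*Range 2: $2^{-J}<\theta_l\le1$.* Its first and last indices satisfy $l'-l\le J$. We have $V_l\le4R\rho_l|X\wedge Z_l|$, so (3.3) and (3.6) give
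$$\rho_{l'}\le C\rho_l+CR\rho_l(2^{l'-m}+2^J\varepsilon_l)\le C\rho_l.$$

*Range 3: $\theta_l>1$.* Take $e'=Z/\|Z\|$. The ratio $\rho_l/\theta_l$ is nonincreasing, and it is at most $C$ at the start of this range. Hence
$$s_l(e')\le\rho_l\|X\|+2R\|Z_l\|\le CR\|Z_l\|.$$
Again $\sum\delta_l\le CR2^{-J}$. Lemma 3.4 applies, and $s_l(e)=\rho_l|\langle X,e\rangle|$.

This proves the claim. Expanding $X_{m-J}$ in the basis $X,Z_{m-J}$ now gives
$$1\le C|\langle b_{m-J},X\rangle|+CR2^{-J}.$$
Thus $|\langle b_{m-J},X\rangle|\ge c$, while $s_m(b_{m-J})\le C$ by Lemma 3.2. A multiple of $b_{m-J}$ has the required properties. □

**Theorem 3.1 (Primal convergence).** *Suppose that Assumption A and (2.1) hold, that $h$ is admissible, and that $d_0\le2$. Then, from every starting point, the sequence $u^k$ generated by NEPAPC converges to a primal solution of (M).*

*Proof.* Suppose that $y^k\not\to0$. By Lemma 3.3, the sets $\mathcal H_n$ have nonempty interior. Fix $R>\max(1,4C_1)$ and a large $n$. Since $r_m=o(2^m)$, there is a first $m>n$ at which (3.5) fails.

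Lemma 3.5 and (3.2) give $V_l\le2C_12^{l-n}V_n$ for $n\le l<m$. The functional obtained at $m-1$ is bounded by $2C_1$ on $\mathcal H_m$. Hence (3.2) also gives
$$V_m\le4C_1R^{-1}2^{m-n}V_n\le2^{m-n}V_n.$$
Repeating the argument from $m$ shows that $2^{-l}V_l$ is bounded, contrary to Lemma 3.3. Therefore $y^k\to0$, and $u^k\to u^*$. □

## 4 Nonconvergence with Three Flat Directions

Let $d\ge3$, fix $\sigma,\tau>0$, and consider
$$\min_{u\in\mathbb R^d}\ \max_{v\in\mathbb R^{d+1},\,\|v\|\le1}\langle(u,1),v\rangle.\tag{4.1}$$
Here $f=0$, $g_0(v)=-v_{d+1}$, and $\mathcal A$ projects onto the first $d$ coordinates, so $d_0=d$. The primal objective is $\sqrt{1+\|u\|^2}$. The only saddle-point is $(0,e)$, where now $e=(0,\dots,0,1)$.

We construct a trajectory in $\mathbb R^3\subseteq\mathbb R^d$ and then fit a kernel to it. Three oscillators pass their energy around in turn. Each is slowed down while it is nearly empty, which makes the total loss of energy small.

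### 4.1 The Trajectory

Fix a large integer $n_0$, and put
$$T_n=(n!)^{11},\qquad\omega_n=(n!)^{-6},\qquad k_0=2T_{n_0}.$$
For $n>n_0$, *stage $n$* is the interval $[2T_{n-1},2T_n]$. A quantity is *negligible* if it is $O(n^C/n!)$ for a fixed $C$. Both $T_n\omega_{n-3}^2$ and $1/(\omega_nT_n)$ are negligible. All $o(1)$ terms below are uniformly small when $n_0$ is large.

Number the three axes modulo $3$. Their frequencies start at $\Omega_n(k_0)=\omega_n$ for $n_0-2\le n\le n_0$. For $n>n_0$, let $\Omega_n$ decrease from $\omega_{n-3}$ to $\omega_n$ on $I_n=[T_n/16,T_n/8]$, following a rescaled fixed smooth profile. Otherwise the frequencies are constant. On $I_n$ we have $|\Omega_n^{(r)}|\le C\omega_{n-3}T_n^{-r}$ for $r\le2$.

With a coupling $W$ to be chosen, define
$$\Phi(U,t)=\frac1{\log t}+\frac12\sum_{i=1}^3\Omega_i(t)^2U_i^2+W(U,t)$$
and the recursion
$$a^k=\nabla_U\Phi(U^k,k),\qquad u^k=u^{k-1}-a^k,\qquad U^{k+1}=U^k+u^k-a^k.\tag{4.2}$$
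We describe its state by the complex numbers $z_i^k=\Omega_i(k)U_i^k-\mathrm i\,u_i^{k-1}$.

**Lemma 4.1.** *There are an initial state and a $C^2$ function $W$ with the following properties.*

(i) *For all $k\ge k_0$, we have $1/2\le\sum_i|z_i^k|^2\le2$.*

(ii) *For $n>n_0$ and $\max(k_0,2T_{n-2})\le k\le T_n$, we have $|z_n^k|\le2n^{-40}$.*

(iii) *The function $W$ vanishes outside the time intervals $[T_n,2T_n]$, $n>n_0$. On such an interval, its derivatives of orders $0,1,2$ in the variables $(\omega_nU,t/T_n)$ are negligible, uniformly for $\|\omega_nU\|\le3$.*

(iv) *The sequence $u^k$ does not converge, and $\limsup\|u^k\|\ge1/2$.*

*Proof.* Start with $z_{n_0}=1$, and with $z_i=n_0^{-40}$ on the other two axes. The estimates below assume $\sum_i|z_i|^2\le4$ and return the stronger bound (i), so they hold by induction.

During stage $n$, (4.2) and (iii) give
$$\Omega_i(k)U_i^{k+1}-\mathrm i\,u_i^k=\exp(\mathrm i\Omega_i(k))z_i^k+\mathrm i\,\partial_iW(U^k,k)+O(\omega_{n-3}^2).\tag{4.3}$$
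Multiplying the real part of the left side by $\Omega_i(k+1)/\Omega_i(k)$ produces $z_i^{k+1}$. The error terms have negligible sum over the stage.

Suppose that $|z_n|$ and $|z_{n+1}|$ equal $(1+o(1))n^{-40}$ at the start of the stage. Up to time $T_n$ we have $W=0$. Apart from negligible errors, the only modulus that changes is $|z_n|$, which decreases on $I_n$ by a factor of at most $\omega_{n-3}/\omega_n\le n^{18}$. Thus $|z_n|\ge\frac12n^{-58}$ at time $T_n$, and $\sum_i|z_i|^2$ has changed by $O(n^{-80})$.

On $[T_n,2T_n]$, write $z=z_{n-1}$, $\zeta=z_n$ and $N=\omega_{n-1}/\omega_n=n^6$. Our coupling will involve only these two axes. By (4.3), one step changes $|z|^2+|\zeta|^2$ by
$$-2\langle\nabla_UW(U^k,k),u^{k-1}\rangle+O(\omega_{n-3}^2).$$
Under (iii), this equals $-2W(U^{k+1},k+1)+2W(U^k,k)$ up to errors with negligible sum. Hence $|z|^2+|\zeta|^2$ is conserved up to a negligible error.

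Set $\theta=n^{-161}$ and $\Delta=\lfloor\theta T_n/6\rfloor$. We alternate two kinds of pulses, each of duration $\Delta$. For a pulse starting at $t_0$, put $\chi(t)=\Delta^{-1}\chi_0((t-t_0)/\Delta)$, where $\chi_0$ is a fixed smooth probability density with compact support in $(0,1)$.

*Phase pulse.* For $\alpha\in[0,2\pi]$, take
$$W=\tfrac12\big((\omega_{n-1}+\alpha\chi(t))^2-\omega_{n-1}^2\big)U_{n-1}^2.$$
This amounts to a temporary change of frequency whose relative total variation is negligible. Apply (4.3) with that frequency and no coupling. Up to a negligible error, the pulse multiplies $z$ by an extra factor $\exp(\mathrm i\alpha)$, and it does not affect $\zeta$. Choose $\alpha$ so that, at the end of the pulse,
$$\zeta=B\exp(\mathrm i\varphi),\qquad z=-\mathrm i|z|\exp(\mathrm iN\varphi)+\text{a negligible error},$$
where $B=|\zeta|$.

*Transfer pulse.* Assume $B\ge n^{-59}$. Let $F\in C^2(\mathbb R)$ satisfy $F(\cos s)=\cos Ns$ and $|F|+|F'|+|F''|\le CN^4$. To obtain $F$, extend the Chebyshev polynomial beyond $\pm1$ by its quadratic Taylor polynomials and apply a fixed cutoff. Take
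$$W=2\theta\chi(t)\,U_{n-1}F(\omega_nU_n/B).$$
Put $\varphi_k=\varphi+\omega_n(k-t_0)$. Summing the forcing on $\zeta$ in (4.3) gives $|\zeta^k-B\exp(\mathrm i\varphi_k)|\le C\theta N^3/B$. Therefore
$$F(\operatorname{Re}\zeta^k/B)=\cos N\varphi_k+O(\theta N^7/B^2)=\cos N\varphi_k+O(1/n).$$
Over the pulse, $\exp(-\mathrm iN\varphi_k)z^k$ consequently changes by
$$2\mathrm i\theta\sum_k\chi(k)\exp(-\mathrm iN\varphi_k)\cos N\varphi_k+O(\theta/n)=\mathrm i\theta+O(\theta/n).$$
Here summation by parts bounds the oscillating part of the sum by $C/(\Delta\omega_{n-1})$. Thus $|z|$ decreases by $(1+O(1/n))\theta$.

Repeat the pair of pulses until $|z|<n^{-40}$. At most $3/\theta$ pairs are needed, so they fit into $[T_n,2T_n]$. Conservation keeps $B\ge n^{-59}$ at each repetition. Both pulses satisfy (iii), since their scaled derivatives are $O(n^C/(\omega_nT_n))$.

At the end, $|z|=(1+o(1))n^{-40}$, which closes the induction. The changes of $\sum_i|z_i|^2$ over all stages total $O(\sum_{n>n_0}n^{-80})$. This proves (i)–(iii).

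On $[2T_n,4T_n]$, the number $z_n^k$ has modulus at least $2/3$ and makes full turns in small steps. Hence $u_n^k$ takes values above $1/2$ and below $-1/2$, which proves (iv). □

### 4.2 The Kernel

The function $\Phi$ need not be convex. We show that it satisfies strict convexity inequalities between points of the trajectory.

Put $Z^k=(U^k,k)$, write $\nabla\Phi(Z^k)=(a^k,-\gamma_k)$, and define
$$v^k=e+\tau^{-1}\nabla\Phi(Z^k),\qquad H_k=\langle Z^k,\nabla\Phi(Z^k)\rangle-\Phi(Z^k),$$
$$\mu_{jk}=\Phi(Z^k)-\Phi(Z^j)-\langle\nabla\Phi(Z^j),Z^k-Z^j\rangle.$$
Let $\lambda_k=(\log k)^{-2}$, which has order $(n\log n)^{-2}$ in stage $n$, and let $x_i^k=|\operatorname{Re}z_i^k|$. Lemma 4.1 gives
$$\omega_{n-3}^2(U_n^k)^2\le Cn^{-44}\quad(T_n/32\le k\le T_n/4),\qquad\|U^k\|\le\frac{Ck}{\omega_nT_n}\quad(k\ge T_n/16).\tag{4.4}$$
The second estimate uses the fact that $\omega_nT_n$ increases. It follows that
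$$\gamma_k=(1+o(1))\frac{\lambda_k}k,\qquad\|a^k\|^2=o(\gamma_k),\qquad H_k=\tfrac12\|x^k\|^2+O(\sqrt{\lambda_k}).\tag{4.5}$$

Set $\rho(v)=1-\|v\|^2$ and $\beta=-\sqrt\rho$. The function $\beta$ is an admissible kernel on the unit ball, and
$$D_\beta(v',v)=\frac{\|v'-v\|^2+(\sqrt{\rho(v')}-\sqrt{\rho(v)})^2}{2\sqrt{\rho(v)}}.\tag{4.6}$$
By (4.5), $\rho(v^k)$ is positive and comparable to $\gamma_k$, and $v^k\to e$.

**Lemma 4.2.** *If $n_0$ is large, then for all $j\ne k$,*
$$D_\beta(v^j,v^k)\le\frac\sigma{8\tau}\mu_{jk},\qquad|H_j-H_k|^2\le C\mu_{jk}.$$
*Moreover, $\inf_{k\ne j}\min(\mu_{jk},\mu_{kj})>0$ for each $j$.*

*Proof.* **Nearby times: $1/2\le k/j\le2$.** Let $j$ belong to stage $n$, and let $\underline\Omega_i$ be the minimum of $\Omega_i$ between $j$ and $k$. Put
$$\mathsf d^2=\sum_i\underline\Omega_i^2(U_i^k-U_i^j)^2+\lambda_j(k-j)^2/j^2.$$
The Hessian form of $\frac12\Omega(t)^2U^2$ is at least
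$$\tfrac12\Omega^2(dU)^2-(8\dot\Omega^2+\Omega|\ddot\Omega|)U^2(dt)^2.$$
On the segment $[Z^j,Z^k]$, the negative coefficient is $O(n^{-44}/j^2)$ by (4.4). The second derivative of $1/\log t$ is at least $c\lambda_j/j^2$, and $W$ contributes negligibly. Hence $\mu_{jk}\ge c\,\mathsf d^2$.

On the same segment, the function $\langle Z,\nabla\Phi(Z)\rangle-\Phi(Z)$ has $t$-derivative $O(\lambda_j/j)$ and $U_i$-derivative $O(\underline\Omega_i)$. For an axis whose frequency is changing, the latter follows from $\omega_{n-3}^2|U_i|\le Cn^{-4}\omega_n$. Thus $|H_j-H_k|\le C\mathsf d$.

All second derivatives of $\Phi$ in the variables $(\omega_nU,t/T_n)$ are $O(n^C)$ on the segment. Consequently $\|a^j-a^k\|\le n^C\omega_n\mathsf d$ and $|\gamma_j-\gamma_k|\le n^C\mathsf d/T_n$. By (4.6),
$$D_\beta(v^j,v^k)\le\frac C{\sqrt{\gamma_j}}\Big(\|a^j-a^k\|^2+\frac{|\gamma_j-\gamma_k|^2}{\gamma_j}\Big)\le n^C\big(T_n^{1/2}\omega_n^2+T_n^{-1/2}\big)\mathsf d^2=o(\mu_{jk}).$$

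**Distant times: $k>2j$ or $k<j/2$.** Put $\mathsf m=\lambda_{\min(j,k)}\max(1,k/j)$. Integrating the second derivative over $[\min(j,k),2\min(j,k)]$ shows that $1/\log t$ contributes at least $c\,\mathsf m$ to $\mu_{jk}$. The contribution of $W$ is $o(\mathsf m)$, by Lemma 4.1 and (4.4). Axis $i$ contributes
$$\tfrac12(x_i^k)^2+\tfrac12(x_i^j)^2-\Omega_i(j)^2U_i^jU_i^k-\Omega_i(j)\dot\Omega_i(j)(U_i^j)^2(k-j).\tag{4.7}$$
The last term is $o(\mathsf m)$ by (4.4). If $\Omega_i(k)\ge\Omega_i(j)$, the third term has absolute value at most $x_i^jx_i^k$.

Suppose instead that $\Omega_i(k)<\Omega_i(j)$. Let $I_n$ be the first interval of frequency change on this axis that has not ended by time $j$. Then $\Omega_i(j)\le\omega_{n-3}$ and $k\ge T_n/16$. Lemma 4.1 gives $jx_i^j\le CT_{n-2}$: use (i) before time $2T_{n-2}$ and (ii) afterwards. By (4.4),
$$\Omega_i(j)^2|U_i^jU_i^k|\le C\frac kj\,\frac{\omega_{n-3}T_{n-2}}{\omega_nT_n}\le C\frac kj\,n^{-4}=o(\mathsf m).$$
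This is the estimate that requires a third axis. In both cases, (4.7) yields
$$\mu_{jk}\ge c\,\mathsf m+\tfrac12\|x^j-x^k\|^2.$$
Together with (4.5), this bounds $|H_j-H_k|^2$. Also,
$$D_\beta(v^j,v^k)\le C(\gamma_j+\gamma_k)/\sqrt{\gamma_k}=o(\mathsf m).$$
Finally, for fixed $j$, all the numbers $\mu_{jk}$ and $\mu_{kj}$ with $k\ne j$ are positive, and they are at least $c\lambda_j$ when $k>2j$. □

**Theorem 4.1 (Primal nonconvergence).** *Let $d\ge3$ and $\sigma,\tau>0$.*

(i) *There are an admissible kernel on the unit ball, $C^\infty$ in the interior, and a starting point such that NEPAPC applied to (4.1) satisfies $v^k\to e$, while $u^k$ does not converge and $\limsup\|u^k\|\ge1/2$.*

(ii) *The same primal sequence arises for a problem satisfying Assumption A with $f=0$, $g_0$ linear and $S\subset\mathbb R^{d+2}$ compact, using an admissible kernel that is continuous on $S$.*

*Proof.* (i) Define affine functions
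$$\ell_k(v)=\frac\sigma\tau H_k-\beta(v^k)+\langle\sigma Z^k-\nabla\beta(v^k),v-v^k\rangle.$$
A direct calculation and Lemma 4.2 give
$$\ell_j(v^j)-\ell_k(v^j)=\frac\sigma\tau\mu_{jk}-D_\beta(v^j,v^k)\ge\frac\sigma{2\tau}\mu_{jk}.\tag{4.8}$$
By the last assertion of that lemma, we can choose $\eta_k\in(0,1]$ with $\eta_j+\eta_k<\sigma\mu_{jk}/(4\tau)$ for all $j\ne k$. Let $\xi_k$ be independent random variables with a smooth symmetric density supported in $[-1,1]$. Form the regularized maximum (cf. [5])
$$h_0(v)=\mathbb E\sup_k\big(\ell_k(v)+\eta_k\xi_k\big).$$
This function is convex, and it is lower semicontinuous by Fatou's lemma.

The numbers $\ell_k(e)$ are bounded, and $\nabla\ell_k=\sigma k(e+o(1))$. Thus $h_0(e)$ is finite, and $\ell_k\to-\infty$ locally uniformly on $\{v_{d+1}<1\}$. On that half-space, $h_0$ is locally a mollified finite maximum composed with affine functions, so it is finite and $C^\infty$. By (4.8), it equals $\ell_k$ near $v^k$.

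Put $h=\beta+h_0$. Its domain is the closed ball, and it is $1$-strongly convex. At boundary points its directional derivatives toward the interior equal $-\infty$, because those of $\beta$ do. Hence $h$ is admissible, and $\nabla h(v^k)=\sigma Z^k$.

Since $\tau\mathcal Av^k=a^k$, recursion (4.2) is exactly NEPAPC started from $(u^{k_0},v^{k_0})$. Lemma 4.1(iv) proves (i).

(ii) We add one coordinate $s$. For a large constant $M$, let $s_k$ be the solution near zero of
$$Ms_k+\tfrac12s_k^2=\frac\sigma\tau H_k-\tfrac12\|v^k\|^2+2\sqrt{\rho(v^k)}.$$
The right side is bounded. By Lemma 4.2 and (4.6), $|s_j-s_k|^2\le CM^{-2}\mu_{jk}$.

Repeat the preceding interpolation with points $(v^k,s_k)$, values $\sigma H_k/\tau$ and slopes $(\sigma Z^k,0)$, replacing $\beta$ by
$$\tilde\beta(v,s)=\beta(v)+\tfrac12\|v\|^2+s^2.$$
For large $M$, inequality (4.8) remains valid. We obtain a lower semicontinuous convex function $h_0(v,s)$, smooth for $v_{d+1}<1$, such that $h_0+\tilde\beta$ has these values and slopes. Define
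$$q(v,s)=Ms-\tfrac12s^2-h_0(v,s),\qquad S=\{(v,s):\rho(v)\ge0,\ q(v,s)\ge0\}.$$
The set $S$ is convex, and it is compact because $h_0$ has an affine minorant. The choice of $s_k$ gives $q(v^k,s_k)=\sqrt{\rho(v^k)}>0$, so these points are interior. On $S$, set
$$h(v,s)=\tfrac12\|(v,s)\|^2+Ms-2\rho(v)^{1/4}q(v,s)^{1/2}.$$

The product $\rho^{1/4}q^{1/2}$ is concave, smooth in the interior, and zero on the boundary. It is continuous where $v\ne e$. It is also continuous where $v=e$, because $q$ is bounded on $S$. Along a segment from a boundary point to an interior point, it is at least $ct^{3/4}$ at parameter $t$. Thus $h$ is continuous and admissible.

At interior points where $q=\sqrt\rho$, we have $\nabla(2\rho^{1/4}q^{1/2})=\nabla q+\nabla\sqrt\rho$. Therefore
$$\nabla h(v^k,s_k)=\nabla(h_0+\tilde\beta)(v^k,s_k)=(\sigma Z^k,0).$$
It follows that NEPAPC generates $u^k$ for the problem $\min_u\max_{(v,s)\in S}\langle(u,1),v\rangle$. For any cluster value $\bar s$ of $s_k$, the point $(0,(e,\bar s))$ is a saddle-point, so Assumption A holds. □

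**Corollary 4.1.** *Let $d\ge1$ and $\sigma\tau<1$. The primal iterates of NEPAPC on (4.1) converge for every admissible kernel and every starting point if and only if $d\le2$.*

*Proof.* Combine Theorems 3.1 and 4.1(i). □

The kernels in Theorem 4.1 are built for the purpose and depend on the step sizes. The theorem makes no claim about a particular standard kernel. We also leave open whether Theorem 3.1 extends to nonquadratic $f$ or $g_0$.

## 5 Application: Location Problems in the Plane

Let $c_1,\dots,c_m\in\mathbb R^2$, and let $S_1,\dots,S_m\subset\mathbb R^2$ be compact convex sets containing the origin in their interiors. The generalized Fermat–Weber problem is
$$\min_{u\in\mathbb R^2}\sum_{i=1}^ms_{S_i}(u-c_i)=\min_{u\in\mathbb R^2}\max_{v_i\in S_i}\sum_{i=1}^m\langle u-c_i,v_i\rangle.$$
It satisfies Assumption A with $d_0=2$ and $\|\mathcal A\|^2=m$. Given admissible kernels $h_i$ on $S_i$, NEPAPC becomes
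$$p^k=u^{k-1}-\tau\sum_iv_i^{k-1},\qquad v_i^k=\nabla h_i^*\big(\nabla h_i(v_i^{k-1})+\sigma(p^k-c_i)\big),\qquad u^k=u^{k-1}-\tau\sum_iv_i^k.$$
Assumption B of [4] fails here, so the convergence theorem of that paper does not apply. Theorem 3.1 shows that $u^k$ converges to an optimal location for every such choice of kernels whenever $\sigma\tau m<1$, including when the optimal location is not unique.

## References

[1] V. I. Arnold. *Mathematical Methods of Classical Mechanics*. 2nd ed. Springer, 1989.

[2] J. Bolte and E. Pauwels. "Curiosities and counterexamples in smooth convex optimization". In: *Mathematical Programming* 195 (2022), pp. 553–603.

[3] A. Chambolle and T. Pock. "On the ergodic convergence rates of a first-order primal–dual algorithm". In: *Mathematical Programming* 159 (2016), pp. 253–287.

[4] E. Cohen, S. Sabach, and M. Teboulle. "Non-Euclidean proximal methods for convex-concave saddle-point problems". Version of October 29, 2020.

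[5] J.-P. Demailly. *Complex Analytic and Differential Geometry*. Online book, 2012. Chapter I, Section 5.

[6] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, and J. Bolte. "Optimal complexity and certification of Bregman first-order methods". In: *Mathematical Programming* 194 (2022), pp. 41–83.

[7] Y. Drori, S. Sabach, and M. Teboulle. "A simple algorithm for a class of nonsmooth convex–concave saddle-point problems". In: *Operations Research Letters* 43.2 (2015), pp. 209–214.

[8] A. Figalli, F. Maggi, and A. Pratelli. "A mass transportation approach to quantitative isoperimetric inequalities". In: *Inventiones Mathematicae* 182 (2010), pp. 167–211.

[9] X. Jiang and L. Vandenberghe. "Bregman three-operator splitting methods". arXiv:2203.00252, 2022.

[10] E. Laude. "All roads lead to Rome: Path-following augmented Lagrangian methods via Bregman proximal regularization". arXiv:2602.15710, 2026.

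[11] F. Orabona. "Last-iterate convergence of optimistic multiplicative weight update". arXiv:2606.11773, 2026.

[12] E. Pauwels. "On the nature of Bregman functions". arXiv:2302.02689, 2023.

[13] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
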